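# How Much Faster Is SOMA? Sharp Limits and a Matching Rate for Perturbed Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SOMA sampler of Xiong and Ju imputes a confidential database by offering one proposed record to all $n$ components at once. It accepts more often than random-scan independent-Metropolis-within-Gibbs (Ran-IMwG), but this does not show that it converges faster. We compare the two samplers through the relaxation time of the unordered database. Under $\epsilon$-differential privacy, the best possible speed-up is exactly $ne^\epsilon/(n-1+e^\epsilon)$, and SOMA never loses more than a factor $(n+1)/n$. For a nonatomic proposal $q$, every sampler that uses one proposed record per step has relaxation time at least $n\|d\pi_1/dq\|_\infty$, where $\pi_1$ is the target marginal of one record. SOMA attains this bound up to a universal constant for every histogram released with independent log-concave noise, and up to a factor 2 for projection determinantal targets. For a balanced Laplace release with $n$ bins and $\epsilon\ge2\log n$, the relaxation time has order $n$ for SOMA and $n^2$ for Ran-IMwG. If the order of the records is retained, SOMA can instead be slower by a factor of order $e^{\epsilon/2}$.

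## 1 INTRODUCTION

Bayesian inference from privatized data can be carried out by alternating between a parameter update and an imputation of the confidential records. Ju et al. (2022) impute one record at a time with independent-Metropolis-within-Gibbs (IMwG). Xiong and Ju (2025) use the exchangeability of the records to design the Single-Offer-Multiple-Attempts (SOMA) sampler, in which a proposed record may replace any component.

Xiong and Ju prove that SOMA has a higher acceptance probability than Ran-IMwG, and they bound the convergence rates of both when $n=2$. They also show that SOMA gains at most a factor $n$, an instance of the limit on multiproposal methods due to Pozza and Zanella (2025). Their experiments on perturbed histograms show large gains. These results leave open whether the factor $n$ can be reached, whether SOMA can lose, and whether another use of the same proposals could do much better.

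We make three contributions, all for the imputation step with the model parameter held fixed.

- First, we find the exact largest speed-up for every $n$ and $\epsilon$. On the unordered database SOMA is never appreciably slower than Ran-IMwG, whereas on the ordered vector it can be slower by an unbounded factor.
- Second, we bound all samplers that draw one record per step. No reversible one beats SOMA by more than a factor 2. For nonatomic proposals, none has relaxation time below an explicit quantity $\kappa\ge n$.
- Third, we prove that SOMA has relaxation time $O(\kappa)$ on every perturbed histogram with log-concave noise. The constant is independent of $n$, the bins, the noise level and the released counts. For suitable Laplace releases, this gives a speed-up of order $n$ over Ran-IMwG.

The closest work outside privacy concerns domain sparsification (Anari and Dereziński, 2020), where random elements are added to the current set and a new set is drawn from the resulting pool. Anari, Liu and Vuong (2022) show that adding one element at a time mixes in $\widetilde O(n)$ steps for strongly Rayleigh distributions on $n$-sets with nearly equal marginals. Their bound hides polylogarithmic factors, and it does not cover general noisy histograms, which need not be strongly Rayleigh. We bound the relaxation time, a weaker notion than mixing time, and lose no logarithms. For projection determinantal processes we obtain the constant 2.

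Section 2 sets up the problem. Section 3 gives the general limits, and Section 4 gives the targets on which they are attained. All proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 The Imputation Target

Let $q$ be a probability measure on a record space $\mathbb X$. We consider targets
$$\pi(dx)\propto\eta(x)\,q^{\otimes n}(dx),$$
where $\eta\ge0$ is invariant under permutations. In data augmentation, $q$ is the model at the current parameter and $\eta(x)$ is the likelihood of the release.

We write $x+y$ and $x-a$ for adding and removing a record from a multiset. Two databases are *neighbors* if they have the form $S+a$ and $S+a'$. Under $\epsilon$-differential privacy ($\epsilon$-DP), neighbors satisfy $\eta(x)\le e^\epsilon\eta(x')$.

**Definition 1 (Perturbed histogram).** Let $B_1,\dots,B_m$ partition $\mathbb X$, with $p_j=q(B_j)>0$. Let $k_j(x)$ be the number of records in $B_j$. A perturbed histogram target has
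$$\eta(x)=\prod_{j=1}^m\varphi_j(k_j(x)),$$
where each $\varphi_j$ is positive on $\{0,1,\dots\}$ and $\varphi_j(k+1)/\varphi_j(k)$ is nonincreasing.

The $\epsilon$-DP Laplace mechanism with release $(s_1,\dots,s_m)$ has $\varphi_j(k)=e^{-\epsilon|k-s_j|/2}$. Gaussian, geometric and discrete Gaussian noise are also covered.

### 2.2 Samplers and Their Relaxation Times

Both samplers draw an offer $y\sim q$. Put $w_0=\eta(x)$ and $w_i=\eta(x-x_i+y)$. The probability that $y$ replaces $x_i$ is
$$\text{SOMA: }\ \frac{w_i}{\max(w_0,w_i)+\sum_{j\ne0,i}w_j},\qquad\quad \text{Ran-IMwG: }\ \frac{w_i}{n\max(w_0,w_i)}.\tag{1}$$
The first expression combines the selection and acceptance stages of Xiong and Ju's algorithm. Sys-IMwG makes the Metropolis updates of Ran-IMwG in cyclic order.

**Definition 2 (Single-offer sampler).** A single-offer sampler is a $\pi$-invariant Markov kernel that draws $y\sim q$ independently of $x$ and then, by any randomized rule, keeps $x$ or replaces one component by $y$.

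**Definition 3 (Relaxation time).** For a stationary step $(X,X')$ of a kernel $P$, let $\mathcal E_P(f)=\frac12\mathbb E(f(X)-f(X'))^2$. Define
$$T_P=\sup_f\frac{\operatorname{Var}_\pi f}{\mathcal E_P(f)},$$
where $f$ ranges over nonconstant *symmetric* functions in $L^2(\pi)$. Write $T^{\rm ord}_P$ for the supremum over all nonconstant $f\in L^2(\pi)$.

Symmetric functions are the relevant ones, because the parameter update ignores the order of the records. For SOMA and Ran-IMwG, the unordered database is a reversible chain with spectral gap $1/T$. Its lazy version has $L^2$ convergence rate $1-1/(2T)$, and $2T-1$ is its worst-case ratio of asymptotic variance to variance.

## 3 LIMITS ON THE SPEED-UP

### 3.1 Comparison with Ran-IMwG

**Theorem 4 (Range of the speed-up).**

1. For every permutation invariant target, $T_{\rm SOMA}\le\frac{n+1}{n}T_{\rm RAN}$.
2. Under $\epsilon$-DP,
$$T_{\rm RAN}\le\frac{ne^\epsilon}{n-1+e^\epsilon}\,T_{\rm SOMA},\tag{2}$$
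and the same inequality holds for $T^{\rm ord}$.
3. For every $n$ and $\epsilon$, the constant in (2) is the smallest possible, both for $T$ and for $T^{\rm ord}$. It is approached by the Laplace mechanism for a single count.

At a fixed privacy budget, the speed-up is therefore below $e^\epsilon$ however large the database is. We do not know whether the constant in part 1 is sharp, but the restriction to symmetric functions cannot be dropped.

**Theorem 5 (A slow-down on ordered vectors).** For every $\epsilon>0$ there is an $\epsilon$-DP target with $n=2$ and $|\mathbb X|=3$ such that
$$T^{\rm ord}_{\rm SOMA}\ge e^\epsilon/3,\qquad T^{\rm ord}_{\rm RAN}\le162\,e^{\epsilon/2}.$$

**Remark 1.** Xiong and Ju define convergence rates for the ordered chain. For that chain, Theorem 5 shows that their ordering of acceptance probabilities cannot be upgraded to an ordering of rates.

### 3.2 A Lower Bound for Single-Offer Samplers

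Let $\pi_1$ be the law of one record under $\pi$, and set
$$\kappa=n\,\Big\|\frac{d\pi_1}{dq}\Big\|_\infty\ \ge n .$$

**Theorem 6 (Limits of a single offer).** Let $P$ be a single-offer sampler for a permutation invariant target.

1. If $P$ is reversible, then $T_P\ge T_{\rm SOMA}/2$.
2. If $q$ is nonatomic, then $T_P\ge\kappa$.

For $n=1$, SOMA is the independence sampler, and $\kappa$ is its relaxation time (Liu, 1996a). The next section gives two classes of targets for which this formula persists for all $n$, up to a constant.

## 4 CONVERGENCE OF SOMA

### 4.1 Perturbed Histograms

For a perturbed histogram, $\kappa=\max_j\rho_j/p_j$, where $\rho_j=\mathbb E_\pi k_j(X)$.

**Theorem 7 (Optimal order on histograms).** For every perturbed histogram target,
$$T_{\rm SOMA}\le10^5\,\kappa .\tag{3}$$
In particular, $\kappa\le T_{\rm SOMA}\le10^5\kappa$ when $q$ is nonatomic. For Laplace noise with any $\epsilon>0$ and any release, we also have
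$$T_{\rm SOMA}\le11\Big(4n+\max_j\frac{\lceil s_j\rceil_+}{p_j}\Big).\tag{4}$$

The constants have not been optimized. Xiong and Ju (Section 4.2) point out that their coupling of SOMA does not contract when $n>2$. We couple an auxiliary chain that receives many offers at once, and then transfer its spectral gap to SOMA. To obtain (3), we weight the distance by how far the bin counts are from equilibrium.

### 4.2 Separation from IMwG

**Theorem 8 (The factor $n$ is attained).** Consider Laplace noise, a nonatomic $q$, and $p_j=1/m$.

1. If every $s_j$ equals the integer $n/m$, then
$$n\le T_{\rm SOMA}\le55n,\qquad T_{\rm RAN}\ge\frac{n}{m^{-1}+18e^{-\epsilon/2}}.$$
2. If in addition $m=n\ge2$ and $\epsilon\ge2\log n$, then $n^2/4\le T_{\rm RAN}\le55n^2$. The lower bound is witnessed by a function of the bin counts alone.
3. If instead the release is generated from data drawn from $q^{\otimes n}$, then, averaging over the release,
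$$\mathbb E\,T_{\rm SOMA}\le10^5(2n+m\log m),\qquad \mathbb E\,\frac{n}{T_{\rm RAN}}\le\frac1m+\Big(1+\frac\epsilon4\Big)^2e^{-\epsilon/2}.$$

A systematic scan does not remove the loss. The lower bounds on $T_{\rm RAN}$ in parts 1 and 3 also hold for the worst-case ratio of asymptotic variance to variance under Sys-IMwG, counted per component update.

**Remark 2.** The gain survives in serial running time. Keep the numbers $k_j\varphi_j(k_j-1)/\varphi_j(k_j)$, taken as zero for empty bins, in a binary sum tree. A SOMA step then needs $O(\log m)$ arithmetic operations. The caution about serial implementations in Xiong and Ju's Appendix A.4 assumes a cost of order $n$, so it does not apply here.

**Remark 3.** Theorem 7 fails for two overlapping histograms. Take $n=2$, uniform $q$ on a $2\times2$ table, and Laplace releases equal to $(1,1)$ for both margins. Then $\kappa=2$. As $\epsilon\to\infty$, the target concentrates on two databases that are not neighbors, so $T_{\rm SOMA}\to\infty$.

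### 4.3 Determinantal Targets

SOMA applies to any permutation invariant target. For one standard class, the lower bound is nearly exact.

**Theorem 9 (Within a factor 2).** Let $e_1,\dots,e_n$ be orthonormal in $L^2(q)$, and let $\eta(x)=|\det(e_k(x_i))|^2$. Then $T_{\rm SOMA}\le2\kappa$, where $\kappa=\|\sum_k|e_k|^2\|_\infty$.

For example, on the uniform spanning trees of a connected graph with $n+1$ vertices, offering edges in proportion to effective resistance gives $T_{\rm SOMA}\le2n$.

## A PROOFS AND TECHNICAL RESULTS

### A.1 Proofs of Section 3

Let $X\sim\pi$ and $Y\sim q$ be independent. List the *pool* $z=X+Y$ in random order as $z_0,\dots,z_n$. Given the pool, $Y$ is the point $z_i$ with probability $\bar w_i\propto\eta(z-z_i)$. For symmetric $f$, put $f_i=f(z-z_i)$ and $g(z)=\sum_i\bar w_if_i$, and define
$$V(f)=\mathbb E\big(f(X)-g(X+Y)\big)^2=\mathbb E\sum_{i<j}\bar w_i\bar w_j(f_i-f_j)^2 .$$
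By (1),
$$\mathcal E_{\rm SOMA}(f)=\mathbb E\sum_{i<j}\frac{\bar w_i\bar w_j\,(f_i-f_j)^2}{1-\min(\bar w_i,\bar w_j)},\qquad \mathcal E_{\rm RAN}(f)=\mathbb E\sum_{i<j}\frac{\min(\bar w_i,\bar w_j)}{n}(f_i-f_j)^2 .$$
Within a pool, SOMA is thus the Metropolized Gibbs update of Liu (1996b). In particular,
$$\mathcal E_{\rm SOMA}(f)\ge V(f).\tag{5}$$

**Proof of Theorem 4.** *Part 1.* For $u>0$, let $A_u=\{i:\bar w_i>u\}$. Since $|A_u|\le n+1$,
$$\sum_{i<j,\ i,j\in A_u}(f_i-f_j)^2\le(n+1)\sum_{i\in A_u}(f_i-g(z))^2 .$$
Integrating over $u$ and averaging over the pool gives $\mathcal E_{\rm RAN}\le\frac{n+1}nV$. Now apply (5).

*Part 2.* Put $M=e^\epsilon$. The $n+1$ databases in a pool are pairwise neighbors, so $w_j\ge\max(w_0,w_i)/M$ for every $j$. The ratio of the two probabilities in (1) is then at most $n/(1+(n-1)/M)$. Hence $\mathcal E_{\rm SOMA}(f)\le\frac{nM}{n-1+M}\mathcal E_{\rm RAN}(f)$ for every $f$.

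*Part 3.* Take $\mathbb X=\{0,1\}$ and $q(1)=\delta$. Release the number $k$ of ones with Laplace noise of scale $1/\epsilon$, and suppose that the release is at most zero. Then $\eta\propto M^{-k}$.

As $\delta\to0$, the transition matrices, ordered or unordered, converge to triangular matrices. In the limit, a state with $k$ ones is left with probability $k/n$ under Ran-IMwG and $kM/(kM+n-k)$ under SOMA. Both probabilities increase in $k$ and vanish only at the all-zero state. By continuity of eigenvalues, the spectral gaps converge to $1/n$ and $M/(M+n-1)$. ∎

**Proof of Theorem 5.** Let $q$ be uniform on $\{1,2,3\}$ and $M=e^\epsilon$. Define a symmetric $\eta$ by
$$\eta(1,2)=M,\qquad\eta(1,3)=\eta(2,3)=\sqrt M,\qquad\eta(u,u)=1.$$
A bit that equals one with probability $\eta(x)/(M+1)$ is $\epsilon$-DP and has this likelihood, up to a constant. Let $Z=\sum_x\eta(x)$. Call $\eta(x)P(x,x')$ the conductance of an edge, so that $Z\mathcal E_P(f)$ is the sum over edges of conductance times squared increment.

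Let $f$ equal $1$ on $(1,2),(1,3),(3,2)$, equal $-1$ on their reversals, and vanish on the diagonal. Only two edges join opposite signs: the edge from $(1,3)$ to $(2,3)$, and the edge from $(3,2)$ to $(3,1)$. Under SOMA each has conductance $M/(3(M+\sqrt M))\le1/3$. The edges touching the diagonal have total conductance at most 3. Thus $Z\mathcal E_{\rm SOMA}(f)\le6$, while $Z\operatorname{Var}f\ge2M$.

Under Ran-IMwG, the six off-diagonal states form a cycle with conductances $\sqrt M/6$. Each diagonal state is attached to the cycle with conductance $1/6$. For any $f$, Cauchy–Schwarz along a shortest path bounds $(f(x)-f(1,2))^2$ by $18M^{-1/2}Z\mathcal E_{\rm RAN}(f)$ off the diagonal and by $24Z\mathcal E_{\rm RAN}(f)$ on it. Summing against $\eta(x)/Z$ gives $\operatorname{Var}f\le(90\sqrt M+72)\mathcal E_{\rm RAN}(f)$. ∎

**Proof of Theorem 6.** *Part 1.* Let $E$ be the event that $X\ne X'$ as multisets. On $E$, the pool $X+Y$ equals the multiset union $X\vee X'$, which is symmetric in $(X,X')$. Reversibility gives
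$$\mathcal E_P(f)\le\mathbb E\,1_E\big[(f(X)-g(X\vee X'))^2+(f(X')-g(X\vee X'))^2\big]\le2V(f).$$
Now apply (5).

*Part 2.* Fix $c<\kappa$. Choose a set $A$ of small positive $q$-measure on which $n\,d\pi_1/dq>c$. Let $f$ count the records in $A$, and put $a=\mathbb E_\pi f\ge c\,q(A)$. Since $f$ is integer valued, $\operatorname{Var}f\ge a(1-a)$.

One step changes $f$ by at most one. By stationarity, increases and decreases are equally likely, and an increase requires $Y\in A$. Hence $\mathcal E_P(f)\le q(A)$, and so $T_P\ge c(1-a)$. Let $q(A)\to0$, which forces $a\to0$, and then let $c\uparrow\kappa$. ∎

### A.2 Proof of Theorem 7

Throughout, log-concave sequences are nonnegative and have interval support. Products and convolutions preserve this property. Points of a pool are treated as distinct even when their values coincide.

For a pool $z$ with at least $n$ points, let $\nu_z$ be the law on its $n$-subsets $I$ that is proportional to $\eta(I)$. This is the conditional law of $X$ given that $X$ and some independent offers together form $z$.

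#### Monotone couplings

**Lemma 10.**

1. Let $u,v$ be log-concave sequences. If $K$ and $K'$ have laws proportional to $u(k)v(k)$ and $u(k)v(k+1)$, they can be coupled with $K-K'\in\{0,1\}$.
2. For independent log-concave integer variables, the conditional laws given sums $l$ and $l+1$ can be coupled so that no coordinate decreases.
3. If $|z|\ge n$, then $\nu_{z+a}(\cdot\mid a\notin I)=\nu_z$. Moreover, $\nu_{z+a}(\cdot\mid a\in I)$ and $\nu_z$ can be coupled so that the two subsets are neighbors.

Part 2 is due to Efron (1965), and part 3 is a form of the stochastic covering property of Pemantle and Peres (2014).

*Proof.* Log-concavity of $v$ gives $K'\le K$ in likelihood ratio order, and log-concavity of $u$ gives $K\le K'+1$. The quantile coupling proves part 1.

For part 2, apply part 1 to the first coordinate, with $u$ its law and $v(k)=G(l+1-k)$, where $G$ is the law of the sum of the others. The remaining sums are then equal or consecutive, and induction finishes the proof.

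The first claim of part 3 is immediate. For the second, suppose that $a\in B_1$ and that $z$ has $z_j$ points in $B_j$. Let $G$ be the convolution of the sequences $\binom{z_j}k\varphi_j(k)$ over $j\ge2$. Apply part 1 to the number of chosen points of $z$ in $B_1$, with $u(k)=\binom{z_1}k$ and $v(k)=\varphi_1(k)G(n-k)$. Then apply part 2 to the other bins. Within each bin, choose initial segments of a common random ordering. This makes $I-a$ a subset of the sample from $\nu_z$. ∎

#### From many offers to one

Let $V_r(f)=\mathbb E\operatorname{Var}(f(X)\mid X+Y_1+\dots+Y_r)$ for independent offers $Y_i\sim q$. Thus $V_0=0$ and $V_1=V$.

We use the following result of Anari et al. (2019), which combines their Theorem 1.1 with their quadratic criterion for strong log-concavity. Let $\mu$ be a strictly positive law on the $r$-subsets of a finite set, with $r\ge2$. Suppose that, for every $(r-2)$-subset $\tau$, the matrix $(\mu(\tau\cup\{u,v\})1_{u\ne v})_{u,v\notin\tau}$ has at most one positive eigenvalue. If $J\sim\mu$ and $J^-$ is $J$ with a uniformly chosen element deleted, then every $F$ satisfies
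$$\operatorname{Var}F(J)\le r\,\mathbb E\operatorname{Var}(F(J)\mid J^-).\tag{6}$$

**Lemma 11.** $V_r(f)\le rV(f)$.

*Proof.* Let $r\ge2$. Condition on the pool, and let $J$ be the set of offers in it. Fix $\tau$, and let $l_j$ be the number of points of $B_j$ outside $\tau$.

For a point $u\in B_j$, put $c_u=\varphi_j(l_j-1)/\varphi_j(l_j)$. Put $\beta_j=\varphi_j(l_j)\varphi_j(l_j-2)/\varphi_j(l_j-1)^2\le1$, with $\beta_j=0$ if $l_j=1$. Up to a positive factor, the matrix in the criterion is $cc^\top$ minus a block diagonal matrix. The block of bin $j$ is
$$c_u^2\big((1-\beta_j)\mathbf 1\mathbf 1^\top+\beta_j\mathrm{Id}\big),$$
which is positive semidefinite. Hence (6) applies.

Revealing $J^-$ leaves a pool that consists of $X$ and one offer. Averaging (6) over pools therefore proves the lemma. ∎

Fix $t>0$. Define a kernel $Q$ on unordered databases as follows: add a Poisson$(t)$ number of offers to $x$, and draw $X'$ from $\nu_z$ for the resulting pool $z$. This two-block Gibbs kernel is reversible for $\pi$. By Lemma 11 and (5),
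$$\mathcal E_Q(f)=\sum_r\frac{e^{-t}t^r}{r!}V_r(f)\le t\,\mathcal E_{\rm SOMA}(f).\tag{7}$$

The next lemma is path coupling (Bubley and Dyer, 1997) in a metric weighted by a Lyapunov function, an idea used by Hairer and Mattingly (2011).

**Lemma 12.** Let $\Lambda>0$ be a function of the bin counts, with $\Lambda(x)\le\gamma\Lambda(x')$ for neighbors. Suppose that, under $Q$,
$$\mathbb E_x\big[1\{a\in X'\}\Lambda(X')\big]\le c\,\Lambda(x)\quad\text{for all }x\text{ and all }a\in x.$$
If $b=c(1+\gamma)+e^{-t}<1$, then $T_{\rm SOMA}\le t/(1-b)$.

*Proof.* For bounded symmetric $f$, let $[f]$ be the least constant such that $|f(x)-f(x')|\le[f]\min(\Lambda(x),\Lambda(x'))$ for all neighbors.

Give $x=S+a$ and $x'=S+a'$ the same offers. If there is at least one offer, the pool $z$ formed by $S$ and the offers has at least $n$ points. Lemma 10(3) then gives
$$|\nu_{z+a}f-\nu_zf|\le[f]\,\nu_{z+a}\big(1\{a\in I\}\Lambda(I)\big),$$
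and likewise for $a'$. Therefore
$$|Qf(x)-Qf(x')|\le e^{-t}|f(x)-f(x')|+c[f]\big(\Lambda(x)+\Lambda(x')\big),$$
which shows that $[Qf]\le b[f]$.

The function $\Lambda$ takes finitely many values, and any two databases are joined by at most $n$ replacements. Hence $\|Q^if-\pi f\|_\infty=O(b^i)$. By the spectral theorem and the density of bounded functions, $Q$ has spectral gap at least $1-b$. Now apply (7). ∎

#### Removing the constraint on the sample size

Fix $\lambda>0$. Under $\mathbb P_\lambda$, let $K_1,\dots,K_m$ be independent with
$$\mathbb P_\lambda(K_j=k)\propto\varphi_j(k)\frac{(\lambda p_j)^k}{k!},$$
and put $N=\sum_jK_j$. Given $N=n$, the vector $K$ has the law of the bin counts under $\pi$. Define
$$\delta=\max_j\frac{\mathbb E_\lambda K_j}{tp_j},\qquad D(x)=\mathbb E_\lambda\|k(x)-K\|_1 .$$

From the pool that defines $X'$, also draw a subset $\widetilde X$ of unrestricted size, with probability proportional to $\prod_j\varphi_j(|\widetilde X\cap B_j|)(\lambda/t)^{|\widetilde X|}$. Let $\widetilde K$ be its vector of counts and $\widetilde N$ its size.

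Given the pool and $\widetilde N=n$, this subset has law $\nu_z$. By Lemma 10(2), we may therefore couple $X'$ and $\widetilde X$ so that one contains the other.

**Lemma 13.** Each $a\in x$ belongs to $\widetilde X$ with probability at most $\delta$. Moreover, $\widetilde K$ can be coupled with a vector $K^*$ having the $\mathbb P_\lambda$-law of $K$ so that
$$\mathbb E\|\widetilde K-K^*\|_1\le\delta D(x).$$

*Proof.* The bins evolve independently, so fix a bin $j$. It receives $R\sim{\rm Poisson}(tp_j)$ offers. Let $\psi(l)$ be the expected number of points kept from a pool of $l$ points in this bin. Each point is then kept with probability $\psi(l)/l$.

Add one point to such a pool. If the new point is not kept, the law of the kept subset is unchanged. If it is kept, Lemma 10(1) shows that the number of old points kept can be coupled to fall by zero or one. This has three consequences:

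- $\psi(l)$ is nondecreasing.
- $\psi(l)/l$ is nonincreasing.
- The kept counts for pools of sizes $l$ and $l+1$ can be coupled to differ by at most $\psi(l+1)/(l+1)$ in expectation.

By Bayes' rule, the count kept from a pool of size $K_j+R$, with $K_j$ and $R$ independent, has the law of $K_j$. Hence, for every $k\ge1$,
$$\mathbb E\frac{\psi(k+R)}{k+R}\le\mathbb E\frac{\psi(1+R)}{1+R}=\frac{\mathbb E\psi(R)}{tp_j}\le\frac{\mathbb E\psi(K_j+R)}{tp_j}=\frac{\mathbb E_\lambda K_j}{tp_j}\le\delta .$$
This proves the first claim.

It also shows that the outputs from starting counts $k$ and $k'$ can be coupled at expected distance at most $\delta|k-k'|$. Take $k=k_j(x)$ and $k'=K_j$, and sum over the bins. ∎

Since $X'\subseteq\widetilde X$ whenever $\widetilde N\ge n$, we obtain
$$\mathbb P_x(a\in X')\le\delta+\mathbb P_x(\widetilde N<n).\tag{8}$$

#### Proof of (4)

Multiplying every $\varphi_j(k)$ by the same geometric sequence does not change $\pi$. We may therefore take $\varphi_j(k)=e^{\epsilon\min(k,s_j)}$.

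For $k>\lceil s_j\rceil_+$, we have $k\,\mathbb P_\lambda(K_j=k)=\lambda p_j\mathbb P_\lambda(K_j=k-1)$. It follows that $\mathbb E_\lambda K_j\le\lceil s_j\rceil_++\lambda p_j$. Choose
$$\lambda=4n,\qquad t=4\Big(4n+\max_j\frac{\lceil s_j\rceil_+}{p_j}\Big).$$
Then $\delta\le1/4$.

Each $\varphi_j$ is nondecreasing. Hence $\widetilde N$ stochastically dominates the number of points kept when each is retained independently with probability $\lambda/(\lambda+t)$. Counting only the offers, $\widetilde N$ dominates a Poisson variable with mean $\lambda t/(\lambda+t)\ge3.2n$. Markov's inequality for $20^{-\widetilde N}$ gives
$$\mathbb P_x(\widetilde N<n)\le20^{n-1}e^{-3.04n}\le1/20 .$$
By (8), Lemma 12 applies with $\Lambda\equiv1$, $\gamma=1$ and $c=0.3$. Since $t\ge16$, it gives (4). ∎

#### Proof of (3)

Multiply all the $\varphi_j$ by a common geometric sequence so that $\mathbb P_1(N=n-1)=\mathbb P_1(N=n)$. The law of $N$ is log-concave, so its $\mathbb P_1$-mass function is nondecreasing up to $n$. For $\lambda\ge1$ and $i\ge1$, this gives
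$$\mathbb P_\lambda(N\le n-i)\le\lambda^{-i}.\tag{9}$$
From now on take $\lambda=4$.

*Step 1: the means.* Put $b_j(k)=p_j\varphi_j(k+1)/\varphi_j(k)$, which is nonincreasing. Shifting the summation index gives
$$\mathbb E_\lambda[K_j;N=l]=\lambda\,\mathbb E_\lambda[b_j(K_j);N=l-1].$$
Conditional laws given $N$ do not depend on $\lambda$. Taking $\lambda=1$ and $l=n$ shows that $\rho_j=\mathbb E[b_j(K_j)\mid N=n-1]$.

By Lemma 10(2), $\mathbb E[K_j\mid N=l]\le\rho_j$ for $l<n$, and $\mathbb E[b_j(K_j)\mid N=l-1]\le\rho_j$ for $l\ge n$. Summing over $l$ gives $\mathbb E_4K_j\le5\rho_j$. With $t=16500\kappa$, we obtain $\delta\le1/3300$.

*Step 2: a scale for the surplus.* Let $L\ge1$ be the least positive integer with $\mathbb P_4(N\le n+L-1)>1/3$. Together with (9), this gives
$$\mathbb P_4(N\le n+L-2)\le\tfrac13,\qquad\mathbb P_4(n\le N\le n+L-1)>\tfrac1{12}.$$
Some $l\le n+L-1$ therefore has hazard rate above $1/(12L)$. Hazard rates of a log-concave law are nondecreasing, so $\mathbb E_4(N-l)_+\le12L-1$. Also $\mathbb E_4(n-N)_+\le1/3$ by (9). Hence
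$$\mathbb E_4N-n+1\le13L,\qquad\mathbb E_4|N-n|\le13L.\tag{10}$$

*Step 3: the same scale controls all the bins.* Let $F_\lambda=\mathbb P_\lambda(K_j\le k)$. Doubling $\lambda$ at least doubles the odds $(1-F_\lambda)/F_\lambda$. Thus
$$F_2-F_4\ge\frac{F_4(1-F_4)}{1+F_4}\ge\frac12F_4(1-F_4).$$
For an independent copy $K'$ of $K$, we have $\mathbb E_4|K_j-K_j'|=2\sum_kF_4(1-F_4)$. Also $\mathbb E_2N\ge n-1$ by (9). Summing over $k$ and $j$ gives
$$\mathbb E_4\|K-K'\|_1\le4(\mathbb E_4N-\mathbb E_2N)\le52L.\tag{11}$$

*Step 4: contraction.* Let $N^*=\sum_jK_j^*$, with $K^*$ from Lemma 13. If $\widetilde N<n$, then either $N^*\le n+L-2$ or $|\widetilde N-N^*|\ge L$. By (8) and Markov's inequality,
$$\mathbb P_x(a\in X')\le\delta+\tfrac13+\delta D(x)/L.$$

Nesting gives $\|k(X')-\widetilde K\|_1=|\widetilde N-n|$. By the triangle inequality, Lemma 13, (10) and (11),
$$\mathbb E_xD(X')\le\mathbb E|\widetilde N-n|+\mathbb E\|\widetilde K-K^*\|_1+\mathbb E_4\|K-K'\|_1\le2\delta D(x)+65L.$$

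Set $\Lambda=1300+D/L$. The last two displays imply
$$\mathbb E_x\big[1\{a\in X'\}\Lambda(X')\big]\le1300\big(\delta+\tfrac13\big)+65+1302\,\delta\,\frac{D(x)}L\le0.4\,\Lambda(x).$$
The values of $D$ at neighbors differ by at most 2, so we may take $\gamma=1+2/1300$. Lemma 12 applies with $b\le0.81$, and gives $T_{\rm SOMA}\le16500\kappa/0.19\le10^5\kappa$. ∎

### A.3 Proof of Theorem 8

Let $\bar\alpha$ be the stationary acceptance probability of one IMwG update. By exchangeability, it is the same for every component.

Choose $\sigma:\mathbb X\to\{\pm1\}$ with $q$-mean zero in every bin, and put $h(x)=\sum_i\sigma(x_i)$. Acceptance decisions depend only on bins. Given the bins of all initial records and offers, their signs are independent and centered.

The stationary covariance of $h$ at two times is therefore the expected number of records present at both times. At lag $i$ this is at least $(n-i\bar\alpha)_+$, for either scan. In particular, $\operatorname{Var}h=n$ and $\mathcal E_{\rm RAN}(h)\le\bar\alpha$, so
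$$T_{\rm RAN}\ge n/\bar\alpha.\tag{12}$$
Summing the covariances shows that, for Sys-IMwG too, the ratio of asymptotic variance to variance is at least $\sum_{i\in\mathbb Z}(1-|i|\bar\alpha/n)_+\ge n/\bar\alpha$.

*Part 1.* The bounds for SOMA follow from Theorem 6 and (4). Put $s=n/m$, $\beta=e^{-\epsilon/2}$ and $H=\frac12\sum_j|k_j-s|$, so that $\eta=\beta^{2H}$.

A proposal from bin $i$ to a different bin $j$ is accepted with probability $\beta^2$, unless $k_i>s$ or $k_j<s$. At most $(s+1)H$ records lie in overfull bins, and at most $H$ bins are underfull. Thus
$$\bar\alpha\le\frac1m+\beta^2+\frac{3\,\mathbb EH}m.$$

Let $Z(\beta)=\sum_k\beta^{2H(k)}\prod_j(s!/k_j!)$, summed over count vectors with total $n$. Each product is at most one, and the balanced vector contributes one. For $\beta\le1/4$, Jensen's inequality gives
$$4^{\mathbb EH}\le\frac{Z(2\beta)}{Z(\beta)}\le\Big(\frac{1+2\beta}{1-2\beta}\Big)^m\le e^{8\beta m}.$$
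Hence $\bar\alpha\le1/m+18\beta$. This bound is trivial when $\beta>1/4$. Now apply (12).

*Part 2.* Here $H$ is the number of empty bins, and $\beta\le1/n$. There are $\binom nl\binom{n-1}l$ count vectors with $H=l$, and each has $\prod_jk_j!\ge2^l$. Therefore
$$\frac{\pi(H=l)}{\pi(H=0)}\le\frac{(n^2\beta^2/2)^l}{(l!)^2}.$$
Summing over $l$ shows that $\pi_0:=\pi(H=0)\ge e^{-1/2}$. Direct counting gives $\pi(H=1)=\pi_0\beta^2n(n-1)/2$.

For $f=1\{H=0\}$, we have
$$\operatorname{Var}f\ge\pi_0^2\beta^2\frac{n(n-1)}2,\qquad\mathcal E_{\rm RAN}(f)=\pi_0\beta^2\frac{n-1}n.$$
Their ratio is at least $\pi_0n^2/2\ge n^2/4$. The upper bound follows from (2) and part 1.

*Part 3.* Averaged over the release, the counts under $\pi$ are multinomial. By Jensen's inequality,
$$\mathbb E\kappa\le m\,\mathbb E\max_jk_j\le m\log\sum_j\mathbb Ee^{k_j}\le m\log m+(e-1)n.$$
Now apply (3).

Write $\eta(s\mid x)$ for the density of the release, and let $X\sim q^{\otimes n}$ and $Y\sim q$ be independent. Then
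$$\mathbb E\bar\alpha=\mathbb E\int\min\{\eta(s\mid X),\eta(s\mid X-X_1+Y)\}\,ds.$$
With probability $1/m$, the points $X_1$ and $Y$ share a bin. Otherwise exactly two counts change by one, and we bound the minimum by the geometric mean. Each of the two changed coordinates contributes the factor
$$\int\frac\epsilon4e^{-\epsilon(|u|+|u-1|)/4}\,du=\Big(1+\frac\epsilon4\Big)e^{-\epsilon/4}.$$
Together with (12), this completes the proof. ∎

### A.4 Proof of Theorem 9

We use the standard fermionic representation of a determinantal process. Multiplying a test function by the underlying determinant is a familiar device; see Chafaï (2026) for its use in a gradient Poincaré inequality.

Let $a^*(u)$ and $a(u)$ be the creation and annihilation operators on antisymmetric functions over $L^2(q)$. They satisfy
$$a(u)a^*(u)+a^*(u)a(u)=\|u\|^2,\qquad a(u)^2=0.$$
For a function $\Phi$ of $r$ variables, put $a_y\Phi=\sqrt r\,\Phi(y,\cdot)$. Then $a(u)=\int\overline{u(y)}\,a_y\,q(dy)$ and $a_ya^*(u)+a^*(u)a_y=u(y)$.

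Define
$$\Omega(x)=\frac{\det(e_k(x_i))}{\sqrt{n!}},\qquad u_y=\sum_k\overline{e_k(y)}\,e_k,\qquad\rho(y)=\|u_y\|^2=u_y(y).$$
The function $\rho$ equals $n\,d\pi_1/dq$. It suffices to treat bounded symmetric $f$. Put $\psi=f\Omega$ and
$$\mathcal N=\sum_k\|a^*(e_k)\psi\|^2=n\|\psi\|^2-\sum_k\|a(e_k)\psi\|^2.$$
On antisymmetric functions of $n$ variables, the operator $n-\sum_ka^*(e_k)a(e_k)$ has nonnegative integer spectrum, and its kernel is spanned by $\Omega$. Hence $\operatorname{Var}_\pi f\le\mathcal N$.

Let $\Phi_y=a_ya^*(u_y)\psi$. Then $\int\langle f\Omega,\Phi_y\rangle\,q(dy)=\mathcal N$. Multiplication by the symmetric function $g$ of Section A.1 commutes with antisymmetrization, and $a^*(e_k)\Omega=0$. Therefore
$$\int\langle g(y,\cdot)\Omega,\Phi_y\rangle\,q(dy)=\sum_k\langle g\,a^*(e_k)\Omega,\;a^*(e_k)\psi\rangle=0.$$
Subtracting the two identities and applying Cauchy–Schwarz gives
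$$\mathcal N^2\le\kappa V(f)\int\frac{\|\Phi_y\|^2}{\rho(y)}\,q(dy),\tag{13}$$
where the integrand is zero when $\rho(y)=0$.

Put $\xi_y=a_y\psi-a(u_y)\psi$. The anticommutation relations give
$$\Phi_y=a(u_y)a^*(u_y)\psi-a^*(u_y)\xi_y.$$
The two terms are orthogonal because $a(u_y)^2=0$. Since $\|a(u_y)\|^2=\rho(y)$,
$$\frac{\|\Phi_y\|^2}{\rho(y)}\le\|a^*(u_y)\psi\|^2+\|\xi_y\|^2.$$

The first term on the right integrates to $\mathcal N$, by orthonormality of the $e_k$. For the second, note that $y\mapsto a(u_y)\psi$ is the orthogonal projection of $y\mapsto a_y\psi$ onto the span of the $e_k$. So the second term integrates to $n\|\psi\|^2-\sum_k\|a(e_k)\psi\|^2=\mathcal N$.

Thus (13) and (5) yield
$$\operatorname{Var}_\pi f\le\mathcal N\le2\kappa V(f)\le2\kappa\,\mathcal E_{\rm SOMA}(f).$$
The constant 2 in $\operatorname{Var}_\pi f\le2\kappa V(f)$ is sharp, since equality holds for $n=1$ and $e_1\equiv1$. ∎
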